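# Two Departure Plans, One Arrangement: Grid-Based Storage at Maximum Capacity in Constant Width

Claude

*Autonomous unpublished manuscript*

```
   3 8 9          3 6 7
   2 4 7          2 4 8
   1 5 6          1 5 9
    (a)            (b)
```

**Figure 1:** A $3\times3$ area, open at the bottom, receives loads in the order $A=(7,2,9,3,1,6,8,4,5)$. They will leave in the order $D=(1,\dots,9)$ or in the order $D'=(9,\dots,1)$. Arrangement (a) serves $A$ and $D$, but buries the first load of $D'$. Arrangement (b) serves all three sequences without relocations.

## Abstract

We study a fully packed 2D storage grid that is accessed from one side. Three columns are known to suffice for storing loads in one given sequence and retrieving them in another without relocations. We ask whether one arrangement can also serve a second, unrelated departure plan. We prove that it can, at every depth, once the width exceeds an absolute constant. The arrangement is found in polynomial time, although our constant is far too large for practical use. If all three sequences are subject to $k$-bounded perturbations, with $k\ge1$, then $\Theta(k)$ columns are necessary and sufficient in the worst case, for grids with at least two rows. The result does not extend to four sequences, for which the worst-case width grows with the depth.

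## 1 Introduction

A distribution center often has to store goods before it knows how they will leave. A delivery route may be replaced by a backup route, or one of two vessels may call, each with its own loading list. Such alternatives are known in advance, but they need not resemble each other. In storage without aisles, an arrangement prepared for one of them can bury the first load of the other (Figure 1).

We consider this situation in the grid model of Geft, Bekris, and Yu (2025). They showed that three columns suffice for one arrival sequence and one departure sequence, whatever the depth. Geft et al. (2026) allowed loads at most $k$ positions apart to depart out of order, and proved that the required width lies between $2k+3$ and $3k+3$. These guarantees do not cover a change of plan, since treating one plan as a perturbation of another may require $k=n-1$ for $n$ loads. We therefore ask: *can a full grid of constant width be ready for two arbitrary departure plans at once?*

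**Contribution.** The answer is yes.

**Three sequences in constant width.** There is an absolute constant $c_0$ such that every full grid with at least $c_0$ columns can serve any three given sequences without relocations (Theorem 1). No cell is left empty and no buffer is used. Our proof gives $c_0=4\cdot10^{16}$, so the theorem establishes independence of the depth rather than a usable design rule.

**Robustness.** For $k\ge1$, a width of $O(k)$ suffices even if each of the three sequences undergoes a $k$-bounded perturbation (Theorem 2). With at least two rows, $7k+7$ columns are necessary in the worst case (Theorem 3). Thus the $\Theta(k)$ bound of Geft et al. (2026) survives both a second departure plan and uncertain arrivals.

We also include a short planarity argument showing that "three" cannot be replaced by "four" (Theorem 4).

## 2 Related Work

Puzzle-based storage (Gue and Kim 2007) concerns the retrieval of individual loads from nearly full grids. For stacks, minimizing relocations is NP-hard even with a known retrieval order (Caserta, Schwarze, and Voß 2012). The closest works to ours are the two papers above, together with their multi-robot extension (Zhang et al. 2026). Each has one arrival sequence and one nominal departure sequence. We know of no earlier depth-independent guarantee for three arbitrary sequences.

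A relocation-free arrangement is one in which every prefix of each order, together with the outside, is connected. In social choice, prefix connectivity is called single-peakedness on a graph; see Elkind, Lackner, and Peters (2022). The basic obstacle there, the Condorcet cycle, also appears in our problem.

Our proofs borrow several ideas. Lemma 2 adapts the pairing procedure of Geft, Bekris, and Yu (2025). Lemma 4 and its proof are a special case of the positive-fraction Erdős–Szekeres theorem of Suk and Zeng (2021). Reserving a flexible structure to finish an exact packing is the absorption method (Rödl, Ruciński, and Szemerédi 2006). Theorem 2 combines the load-splitting idea of Geft et al. (2026) with the exchange argument of Sauer and Spencer (1978). The main new step is the decomposition in Proposition 1.

## 3 Problem Definition

The storage area is a grid with $r$ rows and $c$ columns, open along its bottom row. It holds $n=rc$ distinct loads. An *arrangement* is a bijection from loads to cells. Loads enter and leave one at a time along paths of empty cells, using horizontal and vertical steps.

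An arrangement *satisfies* an arrival sequence if it can be built in that order without moving a stored load. It satisfies a departure sequence if it can be emptied in that order, moving only the departing load each time.

A *$k$-bounded perturbation* of a sequence is a reordering that inverts only pairs originally at most $k$ positions apart. An arrangement is *$k$-robust* for a sequence if it satisfies all such perturbations.

**Problem 1.** Given $r$, $c$, an integer $k\ge0$, and three sequences of the loads, each designated as an arrival or a departure sequence, find an arrangement that is $k$-robust for all three.

The case $k=0$ asks only that the three sequences be satisfied.

## 4 Analysis of Relocation-Free Solutions

### 4.1 Preliminary analysis

Associate a linear order with each sequence: a departure sequence is read forward and an arrival sequence backward. We use the following known characterization.

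**Observation 1** (Geft, Bekris, and Yu 2025, Observations 2 and 3; Geft et al. 2026, Proposition 1). *An arrangement is $k$-robust for a sequence if and only if every load outside the bottom row has a neighbor at least $k+1$ positions earlier in the associated order.*

In particular, an arrangement that satisfies two departure plans permits switching between them at any time. The first remaining load of either plan is in the bottom row or has a neighbor that has already left.

Denote the three orders by $<_1,<_2,<_3$. For sets, $S<_gS'$ means that every load of $S$ precedes every load of $S'$ in $<_g$. Write $u\prec v$ if $u$ precedes $v$ in all three orders.

The algorithm for two orders repeatedly places the first remaining loads of the two orders side by side. With three orders, the first remaining loads may form a Condorcet cycle:
$$u<_1v<_1w,\qquad v<_2w<_2u,\qquad w<_3u<_3v.$$
However these loads are placed in a row, the middle one is last in some order. In that order, both ends need an earlier neighbor outside the row, but the greedy rule provides one for only one end. Our construction must overcome this.

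Call a list of loads *monotone* if, in each of the three orders, it is increasing or decreasing.

**Lemma 1.** *Any set of more than $(\ell-1)^4$ loads contains a monotone list of length $\ell$.*

*Proof.* Any sequence of more than $(h-1)^2$ distinct numbers has a monotone subsequence of length $h$ (Erdős and Szekeres 1935). Sort the loads by $<_1$. Apply this fact to $<_2$ with $h=(\ell-1)^2+1$, and then to $<_3$ with $h=\ell$. ∎

### 4.2 Bounds on the number of columns

Let $c_0=4\cdot10^{16}$.

**Theorem 1 (Upper bound).** *For every $r\ge1$ and $c\ge c_0$, any three sequences of $rc$ loads are satisfied by a common arrangement. It can be computed in polynomial time.*

The proof is in Section 5. We first derive the robust version and the lower bounds.

**Theorem 2 (Robust upper bound).** *For every $r\ge1$, $k\ge1$, and $c\ge24c_0k$, Problem 1 has a solution, computable in polynomial time.*

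*Proof.* Two loads *conflict* if they are at most $k$ positions apart in some order. Each load conflicts with at most $6k$ others.

**Algorithm.** Divide the grid into vertical strips with widths in $[c_0,2c_0)$. Assign the loads arbitrarily to strips, filling each to capacity. While some load $u$ conflicts with a load of its own strip $P$, exchange $u$ with a load $v$ such that:

- no load in the strip of $v$ conflicts with $u$;
- no load of $P$ conflicts with $v$.

Then apply Theorem 1 to each strip, using the induced orders.

**Correctness.** Each condition excludes fewer than $6k\cdot2c_0r\le n/2$ loads, so $v$ exists. After the exchange, neither $u$ nor $v$ has a conflict within its strip. The number of conflicts within strips therefore decreases, and it reaches zero after at most $3kn$ exchanges. At that point, an earlier neighbor in the same strip is at least $k+1$ positions earlier. Observation 1 applies. ∎

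**Theorem 3 (Lower bound).** *For every $r\ge2$, $k\ge0$, and $c<7k+7$, some instance of Problem 1 has no solution.*

*Proof.* Choose disjoint, possibly empty sets $B_1,\dots,B_7$ of at most $k+1$ loads each, with total size $\min(n,7k+7)>c$. Let the orders begin as follows and continue arbitrarily:
$$<_1:\ B_1,B_4,B_5,B_7;\qquad <_2:\ B_2,B_4,B_6,B_7;\qquad <_3:\ B_3,B_5,B_6,B_7.$$
We show by induction on $i$ that every solution places $B_i$ in the bottom row.

Suppose $u\in B_i$ lies elsewhere. For each displayed list containing $B_i$, Observation 1 gives $u$ a neighbor in an earlier set of that list. This is impossible for $i\le3$. For $i\ge4$, all these neighbors lie in the bottom row by induction. Since $u$ has at most one neighbor in that row, they coincide. But no set precedes $B_i$ in every displayed list containing $B_i$, a contradiction.

The bottom row would thus have to hold more than $c$ loads. ∎

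**Theorem 4 (Four sequences).** *If $r>36c^3$, there are an arrival sequence and three departure sequences that no single arrangement satisfies.*

*Proof.* Let $D=(1,\dots,n)$ and $b=\lceil\sqrt n\rceil$. Obtain $A$ by cutting $D$ into at most $b$ intervals of length at most $b$ and reversing each interval. A list that is monotone in both $A$ and $D$ has length at most $b$.

Take $A$ as the arrival sequence. Take $A$, $D$, and the reverse of $D$ as departure sequences. In an arrangement satisfying all four, every load outside the bottom row has both an earlier and a later neighbor, in $A$ and in $D$.

Fix one of these two orders and read the leftmost column upward. Call an interior load a *valley* if it precedes both vertical neighbors, and a *peak* if it follows both. Valleys and peaks alternate. From each valley, follow earlier neighbors until the bottom row is reached. From each peak, do the same with later neighbors.

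For a consecutive valley and peak, the valley precedes the peak, so their paths are disjoint. By planarity, the path that starts higher ends strictly farther right. Hence there are at most $c$ valleys and peaks in total.

The two orders together thus cut the column into at most $2c+1$ segments that are monotone in both. It follows that $r\le(2c+1)b\le6c\sqrt{rc}$, which gives $r\le36c^3$. ∎

## 5 Finding an Arrangement for Three Sequences

We first partition the loads into boundedly many narrow rectangles of arbitrary heights. We then fit these into the grid exactly.

**Definition 1.** A load in a rectangular array is *supported in $<_g$* if the load immediately to its left, to its right, or below it precedes it in $<_g$. A *tower* is a full rectangular array of distinct loads in which every load above the bottom row is supported in all three orders.

A horizontal cut splits a tower into two towers. Conversely, a tower can be stacked on another of the same width if $u\prec v$ for all $u$ in the top row of the lower tower and all $v$ in the bottom row of the upper one.

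**Proposition 1.** *Any finite set with three linear orders can be partitioned into at most $K=5\cdot10^5$ towers, each of width at most 18.*

To prove this, we split the loads into *batches*, each of which forms a few towers. The number of batches is unbounded, so their towers must be stacked. To allow this, we put a *cap* on each tower, made of loads that precede the next tower in all three orders.

### 5.1 Ladders and batches

**Lemma 2 (Ladders).** *Fix $g\in\{1,2,3\}$. Any $2h$ loads can be placed in $h$ rows and two columns, called inner and outer, so that:*

1. *in every row, the inner load precedes the outer load in $<_g$;*
2. *apart from the bottom row and at most three exceptional rows, every load is supported in the other two orders.*

*Proof.* Let $<_i$ and $<_j$ be the other orders. Repeatedly remove a pair containing the $<_i$-first and the $<_j$-first remaining load. If these coincide, complete the pair arbitrarily. Orient each pair as in (1).

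The *kind* of a pair records which column holds its $<_i$-first load and which holds its $<_j$-first load. There are four kinds. Stack the pairs kind by kind, keeping the order of removal within each kind.

Suppose a pair rests on one of the same kind. Its $<_i$-first load lies above the $<_i$-first load of a pair removed earlier. It is therefore supported in $<_i$, and it supports its partner. The same holds for $<_j$. The kind changes at most three times. ∎

**Definition 2.** A *batch* consists of disjoint nonempty sets $S_1,S_2,S_3$ of equal size divisible by 6, and a *pattern* $(L_1,L_2,L_3)$ with $i\in L_i\subsetneq\{1,2,3\}$, such that
$$S_j<_gS_i\quad\text{whenever }g\in L_j\setminus L_i.\tag{1}$$
A load $v$ outside the batch is *beyond* it if $S_i<_g\{v\}$ for all $i$ and all $g\in L_i$.

There are 27 patterns. We say that the loads of $S_i$ have *color* $i$.

**Lemma 3 (Batches and caps).** *A batch can be partitioned into at most 25 towers of a common width, 6 or 18, determined by its pattern. Given loads $\kappa_1\prec\dots\prec\kappa_{19}$ beyond the batch, any one of these towers can be capped. That is, by removing at most two of its loads and adding some of the $\kappa_i$, we obtain a tower of the same width whose top row contains only loads $\kappa_i$.*

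*Proof.* We claim that the colors can be named $x,y,z$ so that one of the following holds:

- **(A)** $L_x=\{x\}$, and neither of $L_y,L_z$ contains the other.
- **(B)** $L_x\cup L_y=L_y\cup L_z=\{1,2,3\}$.

Suppose all three sets have size two. They are not all equal, since their union is $\{1,2,3\}$. So one of them differs from both others, and naming it $L_y$ gives (B).

Otherwise $L_i=\{i\}$ for some $i$. If (A) fails for $x=i$, the other two indices can be named $j,l$ so that $L_j\subseteq L_l$. This forces $L_l=\{j,l\}$. If $L_j=\{j\}$, then (A) holds with $x=j$. If $L_j=\{j,l\}$, then (B) holds with $y=i$. This proves the claim. Fix one choice for each pattern.

We use ladders as follows. Suppose two adjacent columns of color $i$ stand next to a column of color $j$, where $L_j\not\subseteq L_i$. Choose $g\in L_j\setminus L_i$ and arrange the two columns by Lemma 2, with the inner column next to color $j$. We say that this ladder *faces* that column. By (1), the faced column supports the inner column in $<_g$, and the inner column supports the outer one. So the ladder's loads are supported in all three orders, except in its bottom and exceptional rows.

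**Case (A).** Divide each color equally among six columns, arranged as
$$(xx)\,(yy)\,(zz)\;x\;(yy)\,(zz)\;x\;(yy)\,(zz)\,(xx).$$
Parentheses indicate ladders. In each occurrence of $(yy)(zz)$, the two ladders face each other. The two end ladders face inward, which is allowed because $y,z\notin L_x$.

Sort each single column upward by $<_x$. By (1), its loads are supported in $<_z$ from the left and in $<_y$ from the right. The eight ladders have at most 24 exceptional rows in total. Cutting the array immediately below each of these rows gives at most 25 towers.

To cap one of them, replace the top load of one single column by $\kappa_1$. None of the supports described above uses the removed load. Unless $\kappa_1$ is in the bottom row, it has color $z$ to its left, color $y$ to its right, and color $x$ below. As it is beyond the batch, it is supported in all three orders. Add a row holding $\kappa_2,\dots,\kappa_{19}$, with $\kappa_2$ above $\kappa_1$ and indices increasing away from $\kappa_2$ on both sides. All new loads are supported.

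**Case (B).** Divide each color equally between two columns, arranged as
$$(xx)\,(yy)\,(zz).$$
The first ladder faces the second, and the second and third face each other. This is allowed because two proper subsets with union $\{1,2,3\}$ are incomparable. Cutting as before gives at most ten towers.

To cap one, replace the top two loads of color $x$ by $\kappa_1$ (inner) and $\kappa_2$ (outer). No remaining load relied on the removed ones. Unless it is in the bottom row, $\kappa_1$ is supported from below in the orders of $L_x$ and from the right in those of $L_y$. Together these are all three orders. Also, $\kappa_1$ supports $\kappa_2$. Add a row holding $\kappa_3,\dots,\kappa_8$, with $\kappa_3$ above $\kappa_1$ and indices increasing away from it. ∎

### 5.2 Decomposition into towers

*Proof of Proposition 1.* Let $X$ be the given set and $T=\lfloor|X|/3\rfloor$. We may assume $T\ge1$. Set $q=70{,}000$.

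**Rounds.** In round $t=1,\dots,T$, for $i=1,2,3$ in turn, pick the $<_i$-first load not yet picked and call it $p_{t,i}$. Define $\Lambda_0(u)=\emptyset$ and
$$\Lambda_t(u)=\{g: u\le_g p_{t,g}\}.$$
Each $p_{t,g}$ precedes, in $<_g$, every load picked after it. This gives three properties:

- **(P1)** $\Lambda_t(u)$ grows with $t$, and $i\in\Lambda_t(p_{s,i})$ for $s\le t$.
- **(P2)** If $g\in\Lambda_t(u)\setminus\Lambda_t(v)$, then $u<_gv$.
- **(P3)** If $v$ is picked after round $t$, then $\Lambda_t(v)=\emptyset$.

A load $u$ is *expired at time $t$* if $\Lambda_t(u)=\{1,2,3\}$. A round is *closed at time $t$* if one of its three loads is expired at time $t$. By (P1), a closed round stays closed.

**Epochs and keys.** Set $t_0=0$. Let $t_e$ be the least $t>t_{e-1}$ such that at least $q$ rounds after round $t_{e-1}$ are closed at time $t$. If there is no such $t\le T$, let $t_e=T$. Stop at the index $E$ with $t_E=T$. *Epoch $e$* consists of rounds $t_{e-1}+1,\dots,t_e$ and their loads.

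Fewer than $q$ rounds of epoch $e$ are closed at time $t_e-1$. Mark all of them. If $e<E$, mark further rounds of the epoch that are closed at time $t_e$, until exactly $q$ are marked. In this case, also choose from each marked round one load that is expired at time $t_e$. These $q$ loads are the *keys* of the epoch. By (P2) and (P3),
$$\kappa\prec v\quad\text{for every key }\kappa\text{ and every load }v\text{ of a later epoch}.\tag{2}$$

**Batches.** Fix an epoch $e$ and put $\theta=t_e-1$. Classify its unmarked rounds $s\le\theta$ by the triple
$$\big(\Lambda_\theta(p_{s,1}),\ \Lambda_\theta(p_{s,2}),\ \Lambda_\theta(p_{s,3})\big).$$
This triple is a pattern. Its $i$th set contains $i$ by (P1), and is proper because the round is not closed at time $\theta$.

From each class, set aside at most five rounds so that the number left is divisible by 6. For a class that remains nonempty, let $S_i$ consist of its loads $p_{s,i}$. By (P2), these sets form a batch. By (P2) and (P3), every load of a later epoch is beyond this batch.

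Lemma 3 gives at most $27\cdot25=675$ towers for the epoch. *Name* each by its pattern and a distinct number from 1 to 25 within that pattern. Towers with the same name have the same width, even in different epochs.

**Stacking.** For every $e\le E-20$, cap each tower of epoch $e$. To do so, take $\kappa_i$ to be a key of epoch $e+i$, for $i=1,\dots,19$, using different keys for different towers. These keys form a $\prec$-chain by (2). Each epoch supplies at most $19\cdot675=12{,}825<q$ keys, so there are enough.

For each name and each residue modulo 20, stack the towers with that name whose epochs have that residue, earliest at the bottom. Consider a tower of epoch $e$ with another tower on top of it. Then $e\le E-20$, so it is capped, and its top row consists of keys from epochs at most $e+19$. All loads of the next tower, including any cap, come from epochs at least $e+20$. By (2), each stack is a tower. There are at most $20\cdot675=13{,}500$ stacks.

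**Remaining loads.** Call a key *free* if it was not placed in a cap. Each epoch $e<E$ has at least $q-12{,}825=57{,}175$ free keys.

Call every other unplaced load of an epoch *spare*. Spare loads come from marked rounds, from round $t_e$, from rounds set aside, or from removals during capping. Their number per epoch is at most
$$3q+3+27\cdot5\cdot3+2\cdot675<212{,}000.$$

For each $e\ge2$, repeatedly extract monotone lists of length 8 from the spare loads of epoch $e$. By Lemma 1, we can continue until at most $7^4=2{,}401$ loads remain. Using the free keys of epoch $e-1$, form rows of three shapes:

- each list is placed between two keys, giving width 10;
- each remaining spare load is placed to the right of one key, giving width 2;
- each remaining free key stands alone, giving width 1.

The first two shapes need at most $212{,}000/4+2{,}401=55{,}401$ keys, which are available.

Every spare load is supported in all three orders within its row. Indeed, in each order the first load of a monotone list is at one of its ends. That load is supported by the adjacent key, by (2), and every other load of the list has an earlier neighbor in the list. In a row of width 2, (2) applies directly.

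Each $e$ yields at most $q$ rows, since every row contains a key of epoch $e-1$. For each shape and each $\ell\le q$, stack the $\ell$th rows of that shape, where they exist, in increasing order of $e$. Every key above the bottom row rests on a key of an earlier epoch, and so is supported by (2). This gives at most $3q=210{,}000$ towers.

Finally, each spare load of epoch 1 and each of the at most two unpicked loads becomes a one-cell tower. All loads are now placed, and the number of towers is at most
$$13{,}500+210{,}000+212{,}002<K.\qquad∎$$

### 5.3 Filling the grid exactly

Cutting towers into pieces of height $r$ leaves some shorter pieces. We fill the cells above them with loads that can be supported entirely from the sides. The next lemma supplies such loads. It is a case of Theorem 2.3 of Suk and Zeng (2021), whose argument we repeat to fix the constant.

**Lemma 4.** *Let $s\ge1$ be an integer and $n\ge4\cdot10^8s$. There are disjoint sets $G_0,\dots,G_{19}$ of $s$ loads each such that, for every $g$, either $G_0<_g\dots<_gG_{19}$ or $G_{19}<_g\dots<_gG_0$.*

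*Proof.* The *sign* of a pair $u<_1v$ records whether $u<_2v$ and whether $u<_3v$. Call the pair *wide* if at least $s$ loads lie strictly between $u$ and $v$ in all three orders. Suppose there is a path $u_0<_1\dots<_1u_{20}$ whose consecutive pairs are wide and have the same sign. Then we take $G_i$ among the loads between $u_i$ and $u_{i+1}$.

Suppose there is no such path. Label each load with four numbers in $\{0,\dots,19\}$: for each sign, the greatest number of steps in a path of wide pairs of that sign ending at the load. Loads with equal labels do not form a wide pair. Some $N\ge n/20^4\ge2500s$ loads share a label.

By Lemma 1, any 17 of these loads contain a monotone triple. Double counting gives at least $\binom N3/\binom{17}3$ monotone triples among them. Some pair therefore forms the two ends of at least
$$\frac{\binom N3}{680\binom N2}=\frac{N-2}{2040}\ge s$$
such triples. This pair is wide, a contradiction. ∎

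*Proof of Theorem 1.* Put $s=10^8r$, so that $s\ge198Kr$. Since $n\ge c_0r=4\cdot10^8s$, Lemma 4 provides $G_0,\dots,G_{19}$.

To *slice* a set of loads, apply Proposition 1 to it. Then cut each tower into *full* towers of height $r$ and at most one shorter tower, called a *stub*. There are at most $K$ stubs, holding fewer than $18Kr$ loads in total.

**Algorithm.**

1. Slice $G_0$. Its full towers hold at least $180Kr$ loads, so there are at least $10K$ of them. Keep exactly $10K$ as *$G_0$-walls*. Obtain $10K$ *$G_{19}$-walls* in the same way.
2. Reserve $Kr$ loads from each of $G_1,\dots,G_{18}$.
3. Slice the set of all loads that are neither in a wall nor reserved.
4. Extend each stub from Step 3 to height $r$, filling its $i$th column with reserved loads of $G_i$.
5. Divide the unused reserved loads arbitrarily into single columns of height $r$.
6. Line up the walls, alternating between the two types. Insert each extended stub and each single column between its own pair of consecutive walls. Mirror a stub if necessary, so that its first column touches a $G_0$-wall. Append the full towers from Step 3.

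**Correctness.** Step 4 is possible because there are at most $K$ stubs, each of width at most 18. After it, all loads except the unused reserve lie in arrays of height $r$. Since $n=rc$, the size of the unused reserve is divisible by $r$. So Step 5 is possible and creates at most $18K$ columns. Step 6 needs at most $19K$ pairs of consecutive walls, and $20K-1$ are available. The result is a full array of height $r$ containing all $n$ loads, so it has exactly $c$ columns.

Every unreserved load lies in a tower standing on the bottom row of the grid. It therefore meets the condition of Observation 1 with $k=0$.

For a reserved load, read its row from the neighboring $G_0$-wall to the neighboring $G_{19}$-wall, including one load of each wall. These loads belong to sets $G_i$ with strictly increasing indices, so they form a monotone list by Lemma 4. The reserved load is interior to this list, and hence has an earlier neighbor in each order. By Observation 1, the arrangement satisfies all three sequences.

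The construction uses only sorting, greedy selection, monotone subsequence computations, and longest paths in the acyclic graphs of wide pairs. It runs in polynomial time. ∎

## 6 Conclusion

A full grid of sufficiently large constant width can serve an arrival sequence and two arbitrary departure plans, at any depth. For $k\ge1$ and at least two rows, protecting all three sequences against $k$-bounded perturbations takes $\Theta(k)$ columns in the worst case. With a third departure plan, no constant width suffices.

The main open question is the least width from which Theorem 1 holds. It is at least 7 by Theorem 3, and we expect it to be far below our bound. Most of the loss occurs in the exact filling of Section 5.3, so narrower towers or a more economical way to complete stubs would reduce it substantially.

## References

- Caserta, M.; Schwarze, S.; and Voß, S. 2012. A mathematical formulation and complexity considerations for the blocks relocation problem. *European Journal of Operational Research* 219.
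- Elkind, E.; Lackner, M.; and Peters, D. 2022. Preference restrictions in computational social choice: A survey. arXiv:2205.09092.
- Erdős, P.; and Szekeres, G. 1935. A combinatorial problem in geometry. *Compositio Mathematica* 2.
- Geft, T.; Bekris, K.; and Yu, J. 2025. Fully packed and ready to go: High-density, rearrangement-free, grid-based storage and retrieval. arXiv:2505.22497.
- Geft, T.; Zhang, W.; Yu, J.; and Bekris, K. 2026. Robust out-of-order retrieval for grid-based storage at maximum capacity. arXiv:2601.19144.
- Gue, K. R.; and Kim, B. S. 2007. Puzzle-based storage systems. *Naval Research Logistics* 54.
- Rödl, V.; Ruciński, A.; and Szemerédi, E. 2006. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing* 15.
- Sauer, N.; and Spencer, J. 1978. Edge disjoint placement of graphs. *Journal of Combinatorial Theory, Series B* 25.
- Suk, A.; and Zeng, J. 2021. A positive fraction Erdős–Szekeres theorem and its applications. arXiv:2112.01750.
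- Zhang, W.; Geft, T.; Yu, J.; and Bekris, K. 2026. Complete, scalable, and robust prioritized planning for multi-robot ordered storage and retrieval at maximum capacity. arXiv:2608.07734.
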